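\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{booktabs}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathbf{a}}
\newcommand{\pb}{\mathbf{b}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\pz}{\mathbf{0}}
\newcommand{\VR}{V^{\mathrm{RV}}}
\newcommand{\piR}{\bm{\pi}^{\mathrm{RV}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\title{Sharp Worst-Case Cost Thresholds for Implicit Feedback in Remote Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In goal-oriented communication, a transmitter pays for each update that it sends to a remote controller. If updates can be lost, the controller's action may serve as an acknowledgment, and policies under which it always does so are called \emph{revealing}. We determine the smallest transmission cost that guarantees a revealing optimal policy in every finite remote partially observable Markov decision process with rewards in $[0,1]$. For discount factor $\gamma$, forward erasure probability $\varepsilon$, and acknowledgment erasure probability $\varphi$, it is $\gamma\varepsilon(1-\varepsilon)/[(1-\gamma)(1-\gamma(1-\varepsilon)(1-\varphi))]$. We also find the exact threshold under independent random acknowledgment delays, and the exact threshold above which all deterministic Nash equilibria are revealing. These results correct a sufficient condition of Planchon \emph{et al.}, which we show to be false as stated. For contextual bandits, we prove a threshold that stays bounded as $\gamma\to1$ whenever $\varphi>0$, and that is exact if $\gamma\varepsilon\leq1/2$. Below the thresholds for optimality, we bound the loss of the best revealing policy.
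\end{abstract}

\section{Introduction}

Remote control over wireless links has to balance the quality of control against the traffic that it generates. Goal-oriented communication addresses this trade-off by designing the transmission schedule together with the controller. A basic model is the remote partially observable Markov decision process (POMDP)~\cite{talli}, in which a \emph{transmitter} sees the state and can send it, at a cost $\beta$, to a \emph{receiver} that chooses the actions.

When both updates and acknowledgments (ACKs) can be lost, the transmitter no longer knows what the receiver knows. Planchon, Chiariotti, Mason, Zanella, and G\"und\"uz~\cite{planchon} observed that this difficulty disappears under \emph{revealing} policies, in which every delivered packet changes the receiver's current action. Their main theorem~\cite[Thm.~3]{planchon} states that, for any ACK erasure probability $\varphi$, every Nash equilibrium (NE), and hence every optimal policy, is revealing if
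\begin{equation}\label{eq:old}
  \beta>\frac{\gamma\varepsilon(1-\varepsilon)}{1-\gamma},
\end{equation}
where $\gamma$ is the discount factor and $\varepsilon$ is the forward erasure probability. For contextual multi-armed bandits (CMABs), \cite[Thm.~4]{planchon} relaxes the condition to
\begin{equation}\label{eq:oldcmab}
  \beta>\frac{\gamma\varepsilon(1-\varepsilon)}{1-\gamma^2}.
\end{equation}
Whether these conditions are necessary was left open.

We determine the true worst-case threshold. It depends on $\varphi$, and it shows that the two theorems of~\cite{planchon} need to be corrected before they can be sharpened. As statements about NEs, they fail for every $\varphi$. As a statement about optimal policies, \eqref{eq:old} fails for every $\varphi<1$, while for $\varphi=1$ we prove that it is correct and cannot be lowered. For CMABs with unreliable ACKs, much more is true than~\eqref{eq:oldcmab} suggests, since the required cost does not grow with the horizon.

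Our contributions, all for finite models with rewards in $[0,1]$, are the following:
\begin{itemize}
  \item We find the exact cost above which optimal deterministic policies are always revealing, for every $\varphi$ (Theorems~\ref{thm:main} and~\ref{thm:converse}) and every law of independent ACK delays (Theorem~\ref{thm:delay}), and we bound the loss below it;
  \item We lower the threshold when actions have limited influence on the transitions, and the lower value is exact for $\varepsilon\leq1/2$. For CMABs with $\varphi>0$, it is at most $\varepsilon/(\varphi(1-\varepsilon))$ for every $\gamma$, and a similar bound holds for control problems with one-step mixing;
  \item We find the exact cost from which ACK erasures never reduce the optimal value (Corollary~\ref{cor:useless});
  \item We show that the exact threshold for deterministic NEs is $\gamma(1-\varepsilon)/(1-\gamma)$ (Theorem~\ref{thm:ne}).
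\end{itemize}
Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:system} sets up the model. The results are in Sec.~\ref{sec:theory} and are evaluated numerically in Sec.~\ref{sec:num}. Sec.~\ref{sec:conc} lists open questions, and the two longer proofs are in the Appendix.

\section{Related Work}\label{sec:related}

With ideal feedback, the receiver's history is known to both agents, so the common information approach~\cite{nayyar} applies. Chakravorty and Mahajan~\cite{chakravorty} used it for estimation over packet-drop channels. Talli \emph{et al.}~\cite{talli} gave locally and globally optimizing algorithms for remote POMDPs over a lossless link. Describing a controller by the sequence of actions that it plays between observations is standard in problems with controlled observations, e.g.,~\cite{huang}. Our Lemma~\ref{lm:dp} adapts this device to the revealing constraint.

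Unreliable ACKs have been studied for linear Gaussian estimation in~\cite{nourian,soleymani}. The idea of constraining the control signal so that the fate of a packet can be inferred without an ACK appears, for linear plants, in the work of Epstein, Shi, and Murray~\cite{epstein}.

The closest work is~\cite{planchon}. We take from it the model, the notion of a revealing policy, and the idea of comparing a non-revealing transmission with a later one. The argument in~\cite[App.~A]{planchon} has two gaps. First, it treats postponing a packet as harmless whenever the original policy is silent in the next step. That silence may be caused by an ACK, and postponing then replaces two delivery attempts with one. Second, it assumes that a fresher packet is used at least as well as an older one, whereas an NE does not constrain the response to packets that are never sent. Our proofs do not rely on any result of~\cite{planchon}.

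\section{System Model}\label{sec:system}

We write $[x]^+=\max\{x,0\}$, and $d_{\mathrm{TV}}$ denotes total variation distance, with values in $[0,1]$.

\subsection{The Remote POMDP Model}

The state space $\mc{S}$ and action space $\mc{A}$ are finite, with $|\mc{A}|\geq2$. Action $a$ in state $s$ has expected reward $r(s,a)\in[0,1]$ and leads to a state with law $P^a_s$. We write $P^a_sf$ for the mean of a function $f$ under this law. The initial state has law $\mu_0$. Throughout, $\gamma,\varepsilon\in(0,1)$, $\beta>0$, and
\begin{equation}
  q=1-\varepsilon,\qquad M=(1-\gamma)^{-1}.
\end{equation}

At step $t$, the transmitter sees $s_t$ and chooses $c_t\in\{0,1\}$. If $c_t=1$, it pays $\beta$, and $s_t$ is delivered with probability $q$, independently of the past. The receiver cannot tell an erasure from silence. It then takes action $a_t$, which the transmitter sees before step $t+1$.

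Each delivered packet generates an ACK with an independent delay $T\in\{1,2,\ldots,\infty\}$: the ACK of the packet sent at step $t$ can be used from step $t+T$ on. We set $\psi_k=\Pr[T\leq k]$. The model of~\cite{planchon}, in which an ACK is erased with probability $\varphi\in[0,1]$ and is otherwise immediate, is the case $\psi_k=1-\varphi$ for all $k$. We work in this case unless we mention general delays.

\begin{definition}
A remote POMDP has \emph{action influence} at most $\eta\in[0,1]$ if $d_{\mathrm{TV}}(P^a_s,P^b_s)\leq\eta$ for all $s,a,b$.
\end{definition}

The value $\eta=1$ imposes no restriction, and $\eta=0$ gives exactly the remote CMABs. We abbreviate
\begin{equation}
  \theta=\gamma(1-\eta),\qquad R=1+\gamma\eta M=(1-\theta)M.
\end{equation}

\subsection{Transmitter and Receiver Histories and Policies}

The transmitter may use the states up to $s_t$, its past decisions, the past actions, and the ACKs that have arrived. The receiver may use the delivered packets, their delivery times, and its past actions. Randomized policies are mixtures of deterministic ones and cannot achieve a higher value. As in~\cite[Sec.~IV-C]{planchon}, all policies below are therefore deterministic.

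At the start of a step, the receiver's \emph{plan} is the sequence $\pa=(a_0,a_1,\ldots)\in\mc{A}^{\mathbb{N}}$ of the actions that it would take, from that step on, if nothing more were delivered. We write $\pa^k=(a_k,a_{k+1},\ldots)$. A delivery in the current step replaces $\pa$ with another plan $\pb$, which consists of the action taken in response, followed by those that would be taken without further deliveries. Every receiver policy has such plans, so this notation is not a restriction.

\begin{definition}
A transmission is \emph{revealing} if the plan $\pb$ that its delivery would induce has $b_0\neq a_0$. A joint policy is revealing if, with probability one, all its transmissions are.
\end{definition}

This is the notion of~\cite{planchon}, restricted to histories of positive probability, as the others do not affect the value. As long as all transmissions have been revealing, the transmitter can reconstruct the receiver's history: by induction it knows $a_0$, and a packet was delivered exactly when it sees a different action.

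\subsection{Value Functions}

The value of a joint policy $\bm{\pi}$ is
\begin{equation}
  V^{\bm{\pi}}=\E\Big[\sum_{t\geq0}\gamma^t\big(r(s_t,a_t)-\beta c_t\big)\Big].
\end{equation}
Its supremum over all history-dependent policies is $V^*$, or $V^*_\varphi$ when we stress the ACK channel. A joint policy is an NE if neither agent can increase $V^{\bm{\pi}}$ on its own.

\section{Theoretical Analysis}\label{sec:theory}

We first solve the problem within the class of revealing policies. We then treat equilibria, and finally compare the best revealing policy with all history-dependent ones.

\subsection{Time-Invariant Policies}

Consider the following equations on $\mc{S}\times\mc{A}^{\mathbb{N}}$:
\begin{align}
  U(s,\pa)&=r(s,a_0)+\gamma P^{a_0}_sJ(\cdot,\pa^1),\label{eq:U}\\
  Q(s,b)&=\sup_{\pb:\,b_0=b}U(s,\pb),\label{eq:Q}\\
  C(s,\pa)&=-\beta+q\max_{b\neq a_0}Q(s,b)+\varepsilon U(s,\pa),\label{eq:C}\\
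  J(s,\pa)&=\max\{U(s,\pa),C(s,\pa)\}.\label{eq:J}
\end{align}
Here $U$ is the value of silence and $C$ that of the best revealing transmission. The induced map on $J$ is a $\gamma$-contraction in the supremum norm. It preserves the range $[0,M]$ and continuity on the compact product space $\mc{A}^{\mathbb{N}}$. Hence there is a unique bounded solution, and suprema over plans are attained. With $W(s)=\max_bQ(s,b)$, we have
\begin{equation}
  0\leq U(s,\pa)\leq J(s,\pa)\leq W(s)\leq M.
\end{equation}
We set $\VR=\max_{\pa}\sum_s\mu_0(s)J(s,\pa)$. None of these quantities depends on the ACK channel.

Let $\pb(s)$ maximize $U(s,\cdot)$, and let $\pb'(s)$ maximize it among plans whose first action differs from that of $\pb(s)$. We define a policy $\piR$ as follows. The receiver starts with a plan attaining $\VR$. If $s$ is delivered while its plan is $\pa$, it adopts $\pb(s)$ when $b_0(s)\neq a_0$, and $\pb'(s)$ otherwise. The transmitter sends exactly when $C(s,\pa)>U(s,\pa)$. All transmissions are revealing, so the transmitter can track $\pa$ without ACKs.

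The policy $\piR$ is time-invariant up to one bit. After the first delivery, it depends on the past only through the last delivered state, its age, and which of the two plans was adopted.

\begin{lemma}\label{lm:dp}
For any ACK delay law, $\piR$ has value $\VR$, and no revealing policy has a larger value.
\end{lemma}
\begin{IEEEproof}
Fix a policy, let $\pp_t$ be the receiver's plan at the start of step $t$, and define the bounded process
\begin{equation}\label{eq:Z}
  Z_t=\sum_{k<t}\gamma^k\big(r(s_k,a_k)-\beta c_k\big)+\gamma^tJ(s_t,\pp_t).
\end{equation}
Given the past, the mean of $Z_{t+1}-Z_t$ is $\gamma^t(U-J)(s_t,\pp_t)$ in a silent step, and at most $\gamma^t(C-J)(s_t,\pp_t)$ for a revealing transmission. Both are nonpositive. Hence a revealing policy has $V^{\bm{\pi}}=\lim_t\E Z_t\leq\E Z_0\leq\VR$. Under $\piR$, all these inequalities are equalities.
\end{IEEEproof}

\subsection{Nash Equilibria}

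All our negative results use one family of instances.

\begin{definition}\label{def:inst}
Instance $\mc{I}(\eta,k,\rho)$ has actions $\{0,1\}$ and states $o,u_k,\ldots,u_1,v,z$. The nominal moves are $o\to o$ and $u_k\to\cdots\to u_1\to v\to v$. The correct action is $1$ in $v$, and $0$ in $o$ and in each $u_j$. It pays $1$ and causes the nominal move. The other action pays $0$, leads to $z$ with probability $\eta$, and otherwise causes the nominal move. State $z$ is absorbing and pays $0$. The initial state is $u_k$ with probability $\rho$, and $o$ otherwise.
\end{definition}

The action influence of this instance is $\eta$. State $u_k$ gives advance warning that the action will have to change.

\begin{theorem}\label{thm:ne}
Let $\varphi\in[0,1]$. If $\beta>\gamma qM$, every NE of every remote POMDP is revealing. If $\beta\leq\gamma qM$, the remote CMAB $\mc{I}(0,1,1/2)$ has a non-revealing NE.
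\end{theorem}
\begin{IEEEproof}
Let $t$ be the first step in which a given policy makes a non-revealing transmission with positive probability. Fix a transmitter history of positive probability at which it does so. This history determines the receiver's history, and thus the action $a$, which does not depend on delivery. Let $X$ be the expected reward-to-go at step $t+1$ given an erasure. The reward-to-go at step $t$ is at most
\begin{equation}
  -\beta+r(s_t,a)+\gamma(qM+\varepsilon X).
\end{equation}
By staying silent and then behaving as after an unacknowledged transmission, the transmitter obtains $r(s_t,a)+\gamma X$. By staying silent forever, it obtains at least $r(s_t,a)$. One of the two deviations thus gives at least $r(s_t,a)+\gamma\varepsilon X$, which is a strict improvement if $\beta>\gamma qM$.

In $\mc{I}(0,1,1/2)$, let the transmitter send only in $u_1$. Let the receiver play $1$ exactly when its latest packet is $u_1$ and was delivered in an earlier step. Against this receiver, sending $o$ or $v$ never increases the reward, while sending $u_1$ gains $\gamma qM-\beta\geq0$. Against this transmitter, the actions affect neither states nor transmissions, so a myopic receiver is a best response. Our receiver is always correct at step $0$ and after receiving $u_1$. Without a packet, the posterior probability of $v$ at any step $t\geq1$ is $\varepsilon/(1+\varepsilon)<1/2$, so action $0$ is best. The pair is an NE, and its transmission is not revealing.
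\end{IEEEproof}

The threshold for NEs is thus $1/\varepsilon$ times that in~\eqref{eq:old}, even for CMABs. A better condition must use global optimality.

\subsection{Revealing Policies under Imperfect Communication}

The harm that a wrong plan can do is measured by
\begin{align}
  G&=\sup_{s,\pa}\,[W(s)-J(s,\pa)],\\
  D&=\sup_{s,\pa}\,[W(s)-U(s,\pa)].
\end{align}

\begin{lemma}\label{lm:regret}
We have $G\leq\beta+\varepsilon D$. If the action influence is at most $\eta$, then $G\leq\beta+K_\eta$, where
\begin{equation}\label{eq:K}
  K_\eta=\frac{\varepsilon(R+\theta\beta)}{1-\varepsilon\theta}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $b_0(s)\neq a_0$, the maximum in~\eqref{eq:C} equals $W(s)$, so $W(s)-J(s,\pa)\leq\beta+\varepsilon D$. If $b_0(s)=a_0$, then~\eqref{eq:U} and $J\leq W$ give
\begin{equation}\label{eq:same}
  W(s)-U(s,\pa)\leq\gamma P_s^{a_0}\big[W-J(\cdot,\pa^1)\big]\leq\gamma G.
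\end{equation}
Hence $G\leq\max\{\beta+\varepsilon D,\gamma G\}$, which proves the first claim.

For $b=b_0(s)$, we can write $P^b_s=(1-\eta)\nu+\eta\nu'$ and $P^{a_0}_s=(1-\eta)\nu+\eta\nu''$ with probability laws $\nu,\nu',\nu''$. Then
\begin{equation}\label{eq:D}
\begin{aligned}
  W(s)-U(s,\pa)&\leq1+\gamma\big[P^b_sW-P^{a_0}_sJ(\cdot,\pa^1)\big]\\
  &\leq1+\gamma\eta M+\theta G=R+\theta G.
\end{aligned}
\end{equation}
Thus $G\leq\beta+\varepsilon R+\varepsilon\theta G$, which is the second claim.
\end{IEEEproof}

The next lemma is the main step. It covers all history-dependent policies, including those under which the transmitter remains uncertain about the receiver's history indefinitely.

\begin{lemma}\label{lm:key}
Consider any ACK delay law. Let $K\geq0$ satisfy $G\leq\beta+K$, and set
\begin{equation}\label{eq:Lambda}
  \Lambda=\max\Big\{\gamma\beta,\ \max_{k\geq1}\gamma^kq(K+\psi_k\beta)\Big\}.
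\end{equation}
Then $V^*-\VR\leq M[\Lambda-\beta]^+$. If $\Lambda<\beta$, every optimal policy is revealing.
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let the action influence be at most $\eta$, and define
\begin{equation}\label{eq:star}
  \beta^*(\varphi,\eta)=\frac{\gamma\varepsilon qR}{1-\gamma+\gamma\varepsilon\eta+\gamma\varphi q(1-\varepsilon\theta)}.
\end{equation}
If $\beta\geq\beta^*(\varphi,\eta)$, then $\piR$ is optimal. If $\beta>\beta^*(\varphi,\eta)$, every optimal policy is revealing. For every $\beta>0$,
\begin{equation}\label{eq:loss}
  V^*_\varphi-\VR\leq\frac{\gamma\varepsilon qRM}{1-\varepsilon\theta}\left[1-\frac{\beta}{\beta^*(\varphi,\eta)}\right]^+.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lm:key} with $K=K_\eta$. As $\psi_k=1-\varphi$, the inner maximum in~\eqref{eq:Lambda} is attained at $k=1$. The denominator of~\eqref{eq:star} equals $(1-\gamma q(1-\varphi))(1-\varepsilon\theta)-\gamma q\varepsilon\theta$, so
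\begin{equation}\label{eq:identity}
  \gamma q\big(K_\eta+(1-\varphi)\beta\big)-\beta
  =\frac{\gamma\varepsilon qR}{1-\varepsilon\theta}\left(1-\frac{\beta}{\beta^*}\right).
\end{equation}
Since $\gamma\beta<\beta$, all three claims follow.
\end{IEEEproof}

\begin{theorem}\label{thm:converse}
If $\beta<\beta^*(\varphi,\eta)$ and $\gamma\varphi\beta<R$, there is a remote POMDP with four states, two actions, and action influence $\eta$ in which no revealing policy is optimal. The second hypothesis follows from the first if $\varphi=0$ or $\gamma\varepsilon(2-\eta)\leq1$, and in particular if $\eta=1$ or $\varepsilon\leq1/2$.
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Taking $\eta=1$, we conclude that every remote POMDP has a revealing optimal policy \emph{if and only if}
\begin{equation}\label{eq:general}
  \beta\geq\frac{\gamma\varepsilon(1-\varepsilon)}{(1-\gamma)\big(1-\gamma(1-\varepsilon)(1-\varphi)\big)}.
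\end{equation}
This threshold exceeds the one in~\eqref{eq:old} for all $\varphi<1$. The reason is that ACKs make an early packet cheaper: when it is acknowledged, the later packet is saved. Without ACKs,
\begin{equation}
  \beta^*(1,\eta)=\frac{\gamma\varepsilon q}{1-\gamma}\cdot\frac{1-\theta}{1-\varepsilon(1+\gamma q)\theta}.
\end{equation}
As $\varepsilon(1+\gamma q)<1$, this is strictly below the threshold in~\eqref{eq:old} for every $\eta<1$.

\begin{corollary}\label{cor:useless}
Let $\varphi>0$. The equality $V^*_\varphi=V^*_0$ holds in every remote POMDP with action influence at most $\eta$ if and only if $\beta\geq\beta^*(0,\eta)$.
\end{corollary}
\begin{IEEEproof}
The threshold is strictly decreasing in $\varphi$. If $\beta\geq\beta^*(0,\eta)$, both values therefore equal $\VR$. Otherwise, $\beta'=\max\{\beta,\beta^*(\varphi,\eta)\}$ is below $\beta^*(0,\eta)$. At cost $\beta'$, Theorem~\ref{thm:converse} gives an instance with $V_0^*>\VR$, and $V^*_\varphi=\VR$ by Theorem~\ref{thm:main}. Multiplying its rewards and cost by $\beta/\beta'\leq1$ gives an instance with cost $\beta$ and $V^*_\varphi<V^*_0$.
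\end{IEEEproof}

If $\beta\geq\beta^*(0,\eta)$, the policy $\piR$ does not use its extra bit. Indeed, \eqref{eq:identity} with $\varphi=0$ gives $\gamma qG\leq\beta$, so~\eqref{eq:same} yields $C(s,\pa)\leq U(s,\pa)$ whenever $b_0(s)=a_0$.

\subsection{Delayed Acknowledgments}

\begin{theorem}\label{thm:delay}
For any ACK delay law, let
\begin{equation}
  \beta^*_\psi=\max_{k\geq1}\frac{\gamma^k\varepsilon(1-\varepsilon)}{(1-\gamma)\big(1-\gamma^k(1-\varepsilon)\psi_k\big)}.
\end{equation}
Every remote POMDP has a revealing optimal policy if and only if $\beta\geq\beta^*_\psi$. If $\beta>\beta^*_\psi$, all optimal policies are revealing.
\end{theorem}
\begin{IEEEproof}
We have $K_1=\varepsilon M$. With $K=K_1$, the condition $\Lambda\leq\beta$ is equivalent to $\beta\geq\beta^*_\psi$, and likewise for the strict inequalities. Lemma~\ref{lm:key} gives the positive claims. The converse is proved in Appendix B.
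\end{IEEEproof}

\subsection{Special Cases: Contextual Bandits and Mixing Processes}

The threshold in~\eqref{eq:general} diverges as $\gamma\to1$ because a single wrong action can have permanent consequences. We now give two conditions that exclude this. Let
\begin{equation}\label{eq:cmab}
  \beta^{\mathrm{C}}(\varphi)=\beta^*(\varphi,0)=\frac{\gamma\varepsilon q}{1-\gamma+\gamma\varphi q(1-\gamma\varepsilon)}.
\end{equation}

\begin{theorem}\label{thm:cmab}
The policy $\piR$ is optimal in each of the following cases, and all optimal policies are revealing if the inequality on $\beta$ is strict.
\begin{enumerate}
  \item The model is a remote CMAB and $\beta\geq\beta^{\mathrm{C}}(\varphi)$. This threshold cannot be lowered if $\gamma\varepsilon\leq1/2$ or $\varphi=0$.
  \item The action influence is at most $\eta$, we have $d_{\mathrm{TV}}(P^a_s,P^a_{s'})\leq\kappa\leq1$ for all $s,s',a$, and
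  \begin{equation}\label{eq:mix}
    \beta\geq\Big(1+\frac{\gamma\eta}{1-\gamma\kappa}\Big)\beta^{\mathrm{C}}(\varphi).
  \end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The first case is Theorems~\ref{thm:main} and~\ref{thm:converse} with $\eta=0$.

For the second, let $L=\sup_{s,s',\pa}[J(s,\pa)-J(s',\pa)]$. By~\eqref{eq:U}, $U(s,\pa)-U(s',\pa)\leq1+\gamma\kappa L$ for every plan. The maxima and convex combinations in~\eqref{eq:Q}--\eqref{eq:J} preserve this bound, so $L\leq(1-\gamma\kappa)^{-1}$. For $\pb=\pb(s)$ and any $\pa$,
\begin{equation}
\begin{aligned}
  P_s^{b_0}J(\cdot,\pb^1)&\leq P_s^{a_0}J(\cdot,\pb^1)+\eta L\\
  &\leq P_s^{a_0}J(\cdot,\pa^1)+G+\eta L.
\end{aligned}
\end{equation}
Hence $D\leq R'+\gamma G$, where $R'$ is the factor in parentheses in~\eqref{eq:mix}. By Lemma~\ref{lm:regret}, $G\leq\beta+K$ with $K=\varepsilon(R'+\gamma\beta)/(1-\varepsilon\gamma)$. The calculation in~\eqref{eq:identity}, with $(R',\gamma)$ in place of $(R,\theta)$, shows that $\gamma q(K+(1-\varphi)\beta)-\beta$ has the sign of $R'\beta^{\mathrm{C}}(\varphi)-\beta$. Lemma~\ref{lm:key} completes the proof.
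\end{IEEEproof}

For $\varphi>0$, we have $\beta^{\mathrm{C}}(\varphi)\leq\varepsilon/(\varphi q)$ for every $\gamma$, and the threshold in~\eqref{eq:mix} is also bounded in $\gamma$ if $\kappa<1$. In contrast, those in~\eqref{eq:old} and~\eqref{eq:oldcmab} diverge. Moreover, $\beta^{\mathrm{C}}(\varphi)$ is below the threshold in~\eqref{eq:oldcmab} exactly when $\varphi q(1-\gamma\varepsilon)>1-\gamma$.

In a CMAB, $\pb'(s)$ can be chosen with the same tail as $\pb(s)$, so the extra bit is never needed. Also, \eqref{eq:loss} gives $(1-\gamma)(V_0^*-\VR)\leq\gamma\varepsilon$ for every $\beta>0$. A time-invariant policy without ACKs thus loses at most $\gamma\varepsilon$ in normalized value against the optimum with ideal feedback.

\section{Numerical Results}\label{sec:num}

Table~\ref{tab:num} evaluates the closed-form thresholds. For a CMAB without ACKs and $\gamma=0.99$, the required cost falls from $4.48$ to $0.110$. For a control problem with the same parameters and $\eta=\kappa=1/2$, condition~\eqref{eq:mix} requires about $0.22$, against $8.91$ in~\eqref{eq:old}.

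\begin{table}[t]
\centering
\caption{Cost thresholds for $\varepsilon=0.1$.}
\label{tab:num}
\begin{tabular}{llcc}
\toprule
Class & Threshold & $\gamma=0.95$ & $\gamma=0.99$\\
\midrule
General & \eqref{eq:old}, from~\cite{planchon} & 1.71 & 8.91\\
 & exact, $\varphi=0$ & 11.8 & 81.7\\
 & exact, $\varphi=0.1$ & 7.42 & 45.0\\
 & exact, $\varphi=1$ & 1.71 & 8.91\\
\midrule
CMAB & \eqref{eq:oldcmab}, from~\cite{planchon} & 0.877 & 4.48\\
 & exact, $\varphi=0$ & 1.71 & 8.91\\
 & exact, $\varphi=0.1$ & 0.671 & 0.987\\
 & exact, $\varphi=1$ & 0.104 & 0.110\\
\midrule
Both & exact for NEs & 17.1 & 89.1\\
\bottomrule
\end{tabular}
\end{table}

For a concrete counterexample to~\eqref{eq:old}, take $\mc{I}(1,1,1/21)$ with $\gamma=0.95$, $\varepsilon=\varphi=0.1$, and $\beta=5$. By Appendix B, the best revealing policy earns $20$ from $o$ and $13.35$ from $u_1$. Sending in $u_1$ and repeating if no ACK arrives earns $20$ and $13.9075$, although $\beta$ is almost three times the threshold in~\eqref{eq:old}.

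\section{Conclusion and Future Work}\label{sec:conc}

We determined the worst-case transmission cost from which implicit feedback is optimal in finite remote POMDPs with lossy or delayed ACKs, and separated it from the larger cost needed for all equilibria to be revealing. With a positive ACK erasure probability, the required cost is bounded uniformly in the discount factor for CMABs and for processes with one-step mixing.

Two questions remain open. For $\eta<1$, $\varphi>0$, and $\gamma\varepsilon(2-\eta)>1$, condition $\beta\geq\beta^*(\varphi,\eta)$ is sufficient, but we have shown it to be necessary only when $\gamma\varphi\beta^*\leq R$. We also do not know whether the loss bound~\eqref{eq:loss} is tight below the threshold.

\section*{Use of AI Disclosure}

The results and text were produced by an AI system. The values in Sec.~\ref{sec:num} are evaluations of the stated formulas, and no simulation was run.

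\appendix
\section*{A. Proof of Lemma~\ref{lm:key}}

\emph{Step 1: continuation bounds.}
Let $F(s,\pa)\leq M$ be the supremum of the values, from initial state $s$, of all joint policies whose initial plan is $\pa$. Define
\begin{equation}
  \delta=\sup_{s,\pa}\,[F(s,\pa)-J(s,\pa)]^+\leq M.
\end{equation}
Then $V^*\leq\VR+\delta$, so it suffices to bound $\delta$.

Run any policy, and condition on the complete past at the start of a step, including the current state and the delays of all ACKs already generated. Future randomness is independent of this past, and pending ACKs arrive at fixed times. The continuation is therefore itself a joint policy, with the past built in as a constant. If the current state is $s$, we obtain two bounds, the second by applying the first one step later.
\begin{itemize}
  \item[(B1)] At the start of a step with plan $\pp$, the expected reward-to-go is at most $J(s,\pp)+\delta$.
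  \item[(B2)] If the plan is $\pp$ after the step's channel outcome, the expected reward-to-go, excluding that step's transmission cost, is at most $U(s,\pp)+\gamma\delta$.
\end{itemize}

Fix $s$ and a policy with initial plan $\pa$, and let $X$ be its value from $s$. If step $0$ is silent, (B2) gives $X\leq U(s,\pa)+\gamma\delta$. If it has a revealing transmission, (B2) gives $X\leq C(s,\pa)+\gamma\delta$. We will show that, for a non-revealing transmission,
\begin{equation}\label{eq:goal}
  X\leq U(s,\pa)+\gamma\delta+\Lambda-\beta.
\end{equation}

\emph{Step 2: coupling.}
Let $\pb$, with $b_0=a_0$, be the plan induced by delivery at step $0$, and let $d=\inf\{k\geq1:b_k\neq a_k\}$, with $\inf\varnothing=\infty$. We split the process into branches. In branch $\mathrm{e}$, of probability $\varepsilon$, the packet is erased. In branch $i\in\{1,2,\ldots,\infty\}$, of probability $qw_i$ with $w_i=\Pr[T=i]$, it is delivered and its ACK has delay $i$.

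Let $(x_k)_{k\geq0}$ be the chain started at $s$ and driven by the actions $\pa$. In every branch, the receiver follows $\pa$ at all steps before both step $d$ and the next transmission. We can thus use $x_k$ as the state in each branch up to and including the earlier of these two steps.

Let $\sigma$ be the first step $k\geq1$ at which the transmitter's rule sends when it is shown the states $x_0,\ldots,x_k$, the actions $a_0,\ldots,a_{k-1}$, and no ACK. Define $\sigma_i$ in the same way, with the ACK shown from step $i$ on. These are stopping times of $(x_k)$, possibly infinite. The observations agree before step $i$, so
\begin{equation}\label{eq:late}
  i>\sigma\quad\Longrightarrow\quad\sigma_i=\sigma.
\end{equation}
We stop branch $\mathrm{e}$ at $\tau_{\mathrm{e}}=\min\{\sigma,d\}$, and branch $i$ at $\tau_i=\min\{\sigma_i,\sigma,d\}$.

Write $J_k=J(x_k,\pa^k)$. For any branch $j$, including $j=\mathrm{e}$, let $X_j$ be its conditional expected reward-to-go at the start of step $\tau_j$, and put
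\begin{equation}
  y_j=X_j-J_{\tau_j}-\delta.
\end{equation}
These variables are bounded, and terms with a factor $\gamma^\infty$ are read as zero. Since $J\geq U$, the process $\sum_{1\leq k<n}\gamma^kr(x_k,a_k)+\gamma^nJ_n$, for $n\geq1$, is a bounded supermartingale. Branch $j$ is silent and plays $a_k$ for $1\leq k<\tau_j$. By optional stopping and $\tau_j\geq1$, its expected reward from step $1$ on, discounted to step $0$, is
\begin{multline}
  \E\Big[\sum_{1\leq k<\tau_j}\gamma^kr(x_k,a_k)+\gamma^{\tau_j}X_j\Big]\\
  \leq\gamma\E J_1+\gamma\delta+\E[\gamma^{\tau_j}y_j].
\end{multline}
Averaging over the branches and adding the reward of step $0$ gives
\begin{equation}\label{eq:XY}
  X\leq U(s,\pa)-\beta+\gamma\delta+\E Y,
\end{equation}
where $Y=\sum_iw_iY_i$ and $Y_i=q\gamma^{\tau_i}y_i+\varepsilon\gamma^{\tau_{\mathrm{e}}}y_{\mathrm{e}}$.

\emph{Step 3: bounds at the stopping times.}
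The following hold whenever the relevant time is finite.
\begin{itemize}
  \item[(a)] $y_{\mathrm{e}}\leq0$. This is (B1), since the plan in branch $\mathrm{e}$ is still the shift of $\pa$.
  \item[(b)] $y_i\leq K+\beta$. Indeed, (B1) gives $X_i\leq W(x_{\tau_i})+\delta$, and $G\leq K+\beta$.
  \item[(c)] If $\tau_i=\sigma_i$, then $y_i\leq K$. In this case branch $i$ transmits, and (B2) gives $X_i\leq W(x_{\tau_i})-\beta+\delta$.
  \item[(d)] If $d<\min\{\sigma,\sigma_i\}$, then $qy_i+\varepsilon y_{\mathrm{e}}\leq\beta$.
\end{itemize}
To prove (d), note that both branches stop at $d$ and are silent there, and that $b_d\neq a_d$. By (B2) and~\eqref{eq:C},
\begin{equation}
\begin{aligned}
  qX_i+\varepsilon X_{\mathrm{e}}&\leq qQ(x_d,b_d)+\varepsilon U(x_d,\pa^d)+\delta\\
  &\leq J_d+\beta+\delta.
\end{aligned}
\end{equation}

\emph{Step 4: $Y\leq\Lambda$ on every path.}
Note first that $0\leq\gamma qK\leq\Lambda$. By (a) and (c), $Y_i\leq\gamma qK$ whenever $\tau_i=\sigma_i<\infty$.

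Suppose that $\sigma>d$ or $\sigma=\infty$. For each $i$, there are three possibilities. If $\tau_i=\sigma_i<\infty$, then $Y_i\leq\gamma qK$. If $d<\min\{\sigma,\sigma_i\}$, then $Y_i\leq\gamma^d\beta\leq\gamma\beta$ by (d). If $\tau_i=\infty$, then $Y_i=0$. Hence $Y\leq\Lambda$.

Suppose instead that $\sigma\leq d$ and $\sigma<\infty$. For $i>\sigma$, \eqref{eq:late}, (a), and (c) give $Y_i\leq\gamma^\sigma qK$. For $i\leq\sigma$, the time $\tau_i$ is either $\sigma_i$ or $\sigma$, so (a)--(c) give
\begin{equation}
  Y_i\leq\max\{\gamma qK,\ \gamma^\sigma q(K+\beta)\}.
\end{equation}
If the first entry attains this maximum, then $Y\leq\gamma qK\leq\Lambda$. Otherwise,
\begin{equation}
\begin{aligned}
  Y&\leq\psi_\sigma\gamma^\sigma q(K+\beta)+(1-\psi_\sigma)\gamma^\sigma qK\\
  &=\gamma^\sigma q(K+\psi_\sigma\beta)\leq\Lambda.
\end{aligned}
\end{equation}
Together with~\eqref{eq:XY}, this proves~\eqref{eq:goal}.

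\emph{Step 5: conclusion.}
The three cases for step $0$ give $\delta\leq\gamma\delta+[\Lambda-\beta]^+$. Thus $\delta\leq M[\Lambda-\beta]^+$, which is the first claim.

Let $\Lambda<\beta$, so that $\delta=0$. For any policy $\bm{\pi}$, let $\xi$ be the step of its first non-revealing transmission. By the proof of Lemma~\ref{lm:dp}, the process $Z_{\min\{t,\xi\}}$ from~\eqref{eq:Z} is a bounded supermartingale. On $\{\xi<\infty\}$, \eqref{eq:goal} applied to the continuation bounds the reward-to-go by $J(s_\xi,\pp_\xi)-(\beta-\Lambda)$. Therefore,
\begin{equation}
  V^{\bm{\pi}}\leq\VR-(\beta-\Lambda)\,\E[\gamma^\xi].
\end{equation}
Since $\VR$ is achievable, an optimal policy has $\xi=\infty$ almost surely. \hfill$\blacksquare$

\section*{B. Proof of Theorem~\ref{thm:converse} and of the Converse in Theorem~\ref{thm:delay}}

For Theorem~\ref{thm:converse}, take $k=1$. For Theorem~\ref{thm:delay}, assume $\beta<\beta^*_\psi$, and take $\eta=1$ and a $k$ attaining $\beta^*_\psi$. By~\eqref{eq:identity} in the first case and $K_1=\varepsilon M$ in the second,
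\begin{equation}\label{eq:gain}
  \gamma^kq(K_\eta+\psi_k\beta)>\beta.
\end{equation}
Set $g=\beta+K_\eta=(\beta+\varepsilon R)/(1-\varepsilon\theta)$. Then~\eqref{eq:gain} implies $\beta<qg$, which rearranges to $\beta<qR/(1-\theta)=qM$. We use $\mc{I}(\eta,k,\rho)$ with $\rho=m/(m+M)$, where $m=\min\{1,\beta\}$. Let $\pz$ be the all-zero plan.

\emph{Step 1: the plan $\pz$ attains $\VR$.}
Let $\pa$ have its first $1$ at index $n$. We claim that
\begin{align}
  J(o,\pa)&\leq M-\gamma^nm,\label{eq:pin1}\\
  |J(s,\pa)-J(s,\pz)|&\leq\gamma^nM\quad\text{for all }s.\label{eq:pin2}
\end{align}
For~\eqref{eq:pin1}, we always have $C(o,\pa)\leq M-\beta$. Moreover, $U(o,\pa)\leq\gamma M=M-1$ if $n=0$, and $U(o,\pa)=1+\gamma J(o,\pa^1)$ otherwise, so induction on $n$ applies. Bound~\eqref{eq:pin2} is trivial for $n=0$. For $n>0$, the two plans have the same first action, so by~\eqref{eq:U}--\eqref{eq:J} their difference is at most $\gamma$ times the largest difference for the shifted plans.

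Since $J(o,\pz)=M$ and $(1-\rho)m=\rho M$, no plan is better than $\pz$. Hence
\begin{equation}\label{eq:VRinst}
  \VR=(1-\rho)M+\rho J(u_k,\pz).
\end{equation}

\emph{Step 2: the best revealing value.}
We have $J(z,\cdot)=0$. From any other state, the plan of correct actions along the nominal path has $U=M$. Thus $J(v,\pz)$ is the unique solution of $x=\max\{\theta x,\,qM-\beta+\varepsilon\theta x\}$. As $\beta<qM$,
\begin{equation}\label{eq:Jv}
  J(v,\pz)=\frac{qM-\beta}{1-\varepsilon\theta}=M-g.
\end{equation}
If $k=1$, then $U(u_1,\pz)=M-\gamma g$ and $Q(u_1,1)=\theta M=M-R$, which gives
\begin{equation}\label{eq:Ju1}
  J(u_1,\pz)=M-\min\{\gamma g,\ \beta+qR+\varepsilon\gamma g\}.
\end{equation}
If $\eta=1$, then $Q(u_j,1)=0$, so silence attains $J(u_j,\pz)$ for each $j$, and
\begin{equation}\label{eq:Juk}
  J(u_k,\pz)=M-\gamma^kg.
\end{equation}

\emph{Step 3: a better policy.}
Let the receiver play $1$ at step $t$ exactly when $t\geq k$ and it has received a packet. If the initial state is $o$, the transmitter never sends, which earns $M$. If it is $u_k$, the transmitter sends at step $0$, waits, and sends at step $k$ unless the ACK has arrived. After step $k$, it sends exactly when the state is $v$ and the previous action was $0$.

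If the first packet is delivered, all actions are correct, and a second packet is sent with probability $1-\psi_k$. If it is erased, the reward-to-go $x$ at step $k$ satisfies $x=qM-\beta+\varepsilon\theta x$, so $x=M-g$. The value from $u_k$ is therefore
\begin{equation}
  N=M-\beta-\gamma^k\big[q(1-\psi_k)\beta+\varepsilon g\big].
\end{equation}
By~\eqref{eq:gain},
\begin{equation}
  N-(M-\gamma^kg)=\gamma^kq(K_\eta+\psi_k\beta)-\beta>0.
\end{equation}
In the setting of Theorem~\ref{thm:converse}, we also have
\begin{equation}
  N-(M-\beta-qR-\varepsilon\gamma g)=q(R-\gamma\varphi\beta)>0.
\end{equation}
By~\eqref{eq:Ju1} or~\eqref{eq:Juk}, $N>J(u_k,\pz)$ in both settings. Then~\eqref{eq:VRinst} gives $V^*>\VR$, and by Lemma~\ref{lm:dp} no revealing policy is optimal.

It remains to prove the last sentence of Theorem~\ref{thm:converse}. The case $\varphi=0$ is immediate. If $\gamma\varepsilon(2-\eta)\leq1$, then $1-\varepsilon\theta\geq\gamma\varepsilon$, so the denominator of~\eqref{eq:star} exceeds $\gamma^2\varphi q\varepsilon$. Hence $\gamma\varphi\beta^*(\varphi,\eta)<R$. \hfill$\blacksquare$

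\end{document}
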